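# The Best One-Sample Conformal Certificate Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction keeps its coverage guarantee when the test input is perturbed. RCP1 obtains this guarantee from one forward pass per input, by adding Gaussian noise and certifying the average error rate. It then discards the noise vectors. We determine what these vectors are worth with $n$ calibration points in dimension $d$, when $n$ is polynomially smaller than $d$. For $n\ll d^{2/3}$, no calibration rule improves on the binary certificate of RCP1. Beyond that size, the optimal certificate improves in an infinite staircase, with steps at $n=d^{2/3},d^{3/4},d^{4/5},\dots$. We identify its exact limit between any two steps. We attain this limit with a rule that is valid in finite samples and needs no additional forward pass, and we prove a matching information-theoretic lower bound. At every step there are models whose prediction sets shrink from all labels to one. Against universal perturbations there is one more step, at $d^{1/2}$.

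## 1 Introduction

Conformal prediction (CP) turns the scores of a black-box model into sets that contain the true label with probability $1-\alpha$. Robust CP asks for the same guarantee after an adversary moves the test input by at most $r$. Randomized smoothing [4] provides this for any model, usually at the cost of many forward passes per input [2, 3].

Zargarbashi, Akhondzadeh and Bojchevski [1] reduced the cost to one pass. Their method, RCP1, scores each input once under Gaussian noise of scale $\sigma$. If the clean error rate is $p$, the error rate under attack is at most $\Phi(\Phi^{-1}(p)+r/\sigma)$. Half-spaces attain this bound, so it is the best bound that depends on $p$ alone. On other models it can be very loose. Later methods tighten it by spending many forward passes on each calibration point [5, 6].

However, a run of RCP1 produces more than an estimate of $p$. The defender also knows which noise vectors led to errors. We therefore ask: *how far can the certificate be improved using exactly the forward passes that RCP1 already makes?*

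The answer depends on the dimension. Shift all inputs by $\sigma\delta$, and let $A_j$ be the $j$-th derivative of the error rate at $\delta=0$. Given a tree, place $A_j$ on each vertex of degree $j$ and contract along the edges. We show that the resulting number can be estimated once $n\gg d^{k/(k+1)}$, where $k$ is the number of edges. We also show that nothing else in the data helps a certificate until the next such threshold.

| Calibration size | Newly available | Optimal certificate |
|---|---|---|
| $1\ll n\ll d^{1/2}$ | $A_0=p$ | $\mathrm c_0$, that of RCP1 |
| $d^{1/2}\ll n\ll d^{2/3}$ | $\lVert A_1\rVert^2$ | $\mathrm c_1$, equal to $\mathrm c_0$ for input-dependent attacks |
| $d^{2/3}\ll n\ll d^{3/4}$ | $A_1^\top A_2A_1$ | $\mathrm c_2$ |
| $d^{3/4}\ll n\ll d^{4/5}$ | $\lVert A_2A_1\rVert^2,\ A_3[A_1,A_1,A_1]$ | $\mathrm c_3$ |
| $d^{k/(k+1)}\ll n\ll d^{(k+1)/(k+2)}$ | all trees with $k$ edges | $\mathrm c_k$ |

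The steps can be large. In one example with $r=\sigma$, the best certified error is $0.386$ below $d^{2/3}$ and less than $0.1$ above it.

Derivatives have been used in pointwise certificates [7, 8], and exponents of this form appear in the work of Kong and Valiant on linear regression [11]. Our main technical contribution is the matching lower bound at every step (Proposition 2). Appendix A gives a fuller comparison.

## 2 Background

An *instance* consists of a distribution on $\mathbb R^d\times\mathcal Y$, where $2\le|\mathcal Y|<\infty$, and a measurable score $s$. The calibration points $(x_i,y_i)_{i\le n}$ and the test point $(X,Y)$ are i.i.d. The noise vectors $\epsilon_i$ and $\epsilon$ are independent standard Gaussians, and $S_i=s(x_i+\sigma\epsilon_i,y_i)$.

We write $\Phi,\varphi$ for the standard normal CDF and density, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm of a function. The notation $a\ll b$ means $a/b\to0$.

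**Single-sample rules.** A *rule* sees all $x_i,y_i,\epsilon_i$ and the score vectors $s(x_i+\sigma\epsilon_i,\cdot)$. It may be randomized and use unlimited computation. It outputs a threshold $\hat q$, and the prediction set at $\tilde x$ is $\{y:s(\tilde x+\sigma\epsilon,y)\ge\hat q\}$.

A *hard classifier* gives score one to its predicted label and zero to the rest. For such a model, $\hat q=1$ gives singletons and $\hat q\le0$ gives all of $\mathcal Y$.

**Threat model.** Fix $\rho=r/\sigma>0$ and $\alpha\in(0,1)$. The robust error of a threshold is

$$\mathrm{Err}(q)=\sup_{\|\Delta\|\le\rho}\Pr\big[s(X+\sigma\Delta+\sigma\epsilon,Y)<q\big].$$

In the *input-dependent* model, $\Delta$ is any measurable function of $(X,Y)$. This is the model of [1, Eq. 3]. In the *universal* model [10], $\Delta$ is a constant. All statements apply to both models unless we specify one. A rule is *valid* if $\mathbb E\,\mathrm{Err}(\hat q)\le\alpha$ on every instance.

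**RCP1.** RCP1 outputs an empirical $\alpha'$-quantile of the $S_i$, where $\Phi(\Phi^{-1}(\alpha')+\rho)=\alpha$. As $n\to\infty$, it reaches a threshold with clean error $p$ if $\Phi(\Phi^{-1}(p)+\rho)<\alpha$. It stays below that threshold if the inequality is reversed.

**Error profile.** A *profile* is a measurable function $f:\mathbb R^m\to[0,1]$, for any $m$. The profile of an instance at threshold $q$ is

$$f_q(z)=\Pr[s(X+\sigma z,Y)<q].$$

A sequence of instances and thresholds $q_d$ has *limit profile* $f$ if $\|f_{q_d}-f(O_d^\top\cdot)\|_2\to0$ for some $d\times m$ matrices $O_d$ with orthonormal columns.

**Hermite tensors.** Define symmetric tensors $H_j(z)$ by

$$e^{\langle\delta,z\rangle-\|\delta\|^2/2}=\sum_{j\ge0}\frac1{j!}\langle H_j(z),\delta^{\otimes j}\rangle.$$

Then $A_j(f)=\mathbb E[f(\epsilon)H_j(\epsilon)]$ is the $j$-th derivative of $\delta\mapsto\mathbb Ef(\epsilon+\delta)$ at zero. Hermite orthogonality gives, for every tensor $M$ of order $j$,

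$$\mathbb E\langle H_j(\epsilon),M\rangle^2\le j!\,\|M\|^2,\qquad \|A_j(f)\|\le\sqrt{j!}\,\|f\|_2.\tag{1}$$

## 3 TreeCP: The Optimal Certificate from One Sample

**High level view.** We estimate all tree contractions that the sample size allows, and certify against the worst model consistent with them. For the lower bound, we connect two models with equal contractions by a path and show that the data carry almost no Fisher information along it. The four lemmas of this section are proved in Appendix B.

**Tree values.** Fix $k\ge0$, and let $\mathcal T_k$ be the set of unlabeled trees with at most $k$ edges. For a tree $T$, the number $T(f)$ is obtained by placing $A_{\deg u}(f)$ at each vertex $u$ and summing over one shared index per edge. The one-vertex tree has value $A_0(f)$. We write $\mathbf T(f)=(T(f))_{T\in\mathcal T_k}$.

Tree values do not change under orthogonal maps or when we add unused coordinates. Contracting two tensors gives a tensor of norm at most the product of their norms. Hence (1) implies, in every dimension,

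$$\|\mathbf T(f)-\mathbf T(h)\|\le C_k\|f-h\|_2.\tag{2}$$

**Tree certificate.** A *scenario* is a random triple $(\Delta,\epsilon,B)$ in any finite dimension. Here $\|\Delta\|\le\rho$, the vector $\epsilon$ is standard Gaussian and independent of $\Delta$, and $B\in\{0,1\}$. In the universal model $\Delta$ must be constant. The profile and the risk of a scenario are

$$h(z)=\Pr[B=1\mid\epsilon=z],\qquad \mathrm{risk}=\mathbb E\big[B\,e^{\langle\Delta,\epsilon\rangle-\|\Delta\|^2/2}\big].$$

An instance, a threshold and an attack define a scenario with $B=\mathbb I[s(X+\sigma\epsilon,Y)<q]$. Its profile is $f_q$. By a Gaussian change of measure, its risk is the error under that attack. With $\sup\emptyset=0$, define

$$\mathrm c_k[\mathbf v;\eta]=\sup\{\mathrm{risk}:\|\mathbf T(h)-\mathbf v\|\le\eta\},\qquad \mathrm c_k[f]=\mathrm c_k[\mathbf T(f);0].$$

In particular, $\mathrm c_0[f_q]\ge\mathrm c_1[f_q]\ge\dots\ge\mathrm{Err}(q)$.

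**Lemma 1.** *The supremum can be restricted to scenarios in a dimension that depends only on $k$. It is attained whenever it is feasible. Moreover, $\mathrm c_k[\mathbf T(f);\eta]\to\mathrm c_k[f]$ as $\eta\downarrow0$.*

**Estimating tree values.** Split the calibration set into batches $0,\dots,k+1$ of size $N=\lfloor n/(k+2)\rfloor$. Number the vertices of a tree starting from $1$, and replace the tensor at vertex $u$ by

$$\frac1N\sum_{i\in\text{batch }u}\mathbb I[S_i<q]\,H_{\deg u}(\epsilon_i).$$

Call the resulting vector of tree values $\hat{\mathbf T}(q)$. The vector $H_{j+1}(z)[v_1,\dots,v_j,\cdot]$ is a linear combination of $z,v_1,\dots,v_j$ with coefficients given by their inner products. So we can compute $\hat{\mathbf T}(q)$ from the leaves inward in $O_k(nd)$ operations.

**Lemma 2.** *For every instance and every fixed $q$,*

$$\mathbb E\|\hat{\mathbf T}(q)-\mathbf T(f_q)\|^2\le\nu:=|\mathcal T_k|\,(2k)!\,\frac{(1+d/N)^{k+1}-1}{d}=O_k\Big(\frac1n+\frac{d^k}{n^{k+1}}\Big).$$

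> **Algorithm 1. TreeCP of order $k$.**
> 1. Set $\eta=\nu^{1/4}$. If $N=0$ or $\eta\ge\alpha$, return $-\infty$.
> 2. Take the first $\lfloor1/\eta\rfloor$ scores of batch $0$ as candidate thresholds. There are enough of them because $\nu\ge1/N$.
> 3. Return the largest candidate $q$ with $\mathrm c_k[\hat{\mathbf T}(q);\eta]\le\alpha-\eta$, or $-\infty$ if there is none.

**The staircase.** The following is our main result.

**Proposition 1.** *Fix $k\ge0$ and a profile $f$. Let $d\to\infty$ and $n=n(d)$.*

*(a) Algorithm 1 is valid for all $n$ and $d$. If $n\gg d^{k/(k+1)}$ and $\mathrm c_k[f]<\alpha$, then $\Pr[\hat q\ge q_d]\to1$ on every sequence of instances and thresholds with limit profile $f$.*

*(b) Suppose $n\ll d^{(k+1)/(k+2)}$ and $\mathrm c_k[f]>\alpha$. For every sequence of valid rules, there is a sequence of instances with hard classifiers, having limit profile $f$ at $q_d=1$, on which*

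$$\limsup\Pr[\hat q>0]\le\alpha/\mathrm c_k[f].$$

Thus, between two consecutive steps, $\mathrm c_k[f]$ is exactly the smallest level at which a threshold with profile $f$ can be reliably certified. In case (b), the rule returns all labels with probability at least $1-\alpha/\mathrm c_k[f]-o(1)$.

*Proof of (a).* The candidates are independent of batches $1,\dots,k+1$. By Lemma 2, Markov's inequality and a union bound, all candidates satisfy $\|\hat{\mathbf T}(q)-\mathbf T(f_q)\|\le\eta$, except with probability $\nu/\eta^3=\eta$. On this event $\mathrm{Err}(q)\le\mathrm c_k[\hat{\mathbf T}(q);\eta]$ for every candidate, so $\mathrm{Err}(\hat q)\le\alpha-\eta$. This proves validity.

If $n\gg d^{k/(k+1)}$, then $\eta\to0$. Let $q'$ be the smallest candidate that is at least $q_d$, with $q'=\infty$ if there is none. Taking $\Delta=0$ shows $A_0(f)\le\mathrm c_k[f]<1$, so $q'$ is finite with probability tending to one.

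A fresh score $S$ lies in $[q_d,q')$ only if, among itself and the candidates, it is the unique smallest value that is at least $q_d$. By exchangeability,

$$\mathbb E\|f_{q'}-f_{q_d}\|_2^2\le\Pr[q_d\le S<q']\le\eta.$$

With (2), this gives $\hat{\mathbf T}(q')\to\mathbf T(f)$ in probability. By Lemma 1, $\mathrm c_k[\hat{\mathbf T}(q');\eta]\le\mathrm c_k[f]+o_P(1)$. So $q'$ passes the test with probability tending to one. ∎

The constant in (b) is also sharp. Use $q=1$ as the only candidate, and accept it with probability $\min\{1,(\alpha-\eta)/\mathrm c_k[\hat{\mathbf T}(1);\eta]\}$. By the argument above, this rule is valid, and it attains $\alpha/\mathrm c_k[f]$ when $n\gg d^{k/(k+1)}$.

### 3.1 A Matching Lower Bound

Call a profile *regular* if it is smooth, each of its derivatives is bounded, and its values are bounded away from $0$ and $1$.

For $f$ on $\mathbb R^m$, draw a uniformly random $d\times m$ matrix $O$ with orthonormal columns. Given $O$ and the $\epsilon_i$, draw independent $B_i\sim\mathrm{Bernoulli}(f(O^\top\epsilon_i))$. Let $\mathsf Q_f$ be the law of $(\epsilon_i,B_i)_{i\le n}$.

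**Proposition 2.** *If $f,h$ are regular profiles on $\mathbb R^m$ with $\mathbf T(f)=\mathbf T(h)$, then*

$$\mathrm{TV}(\mathsf Q_f,\mathsf Q_h)^2\le C_{f,h,k}\Big(\frac{n^{k+2}}{d^{k+1}}+\frac nd\Big).$$

For $n\gg\sqrt d$, both laws can be far from the law in which errors are independent of the noise. So we cannot compare them through that law, and we use a path between them. Although tree values are nonlinear in $f$, a straight path works after an orthogonal map.

**Lemma 3.** *Let $f,h$ be profiles on $\mathbb R^m$ with $\mathbf T(f)=\mathbf T(h)$. After composing $h$ with a suitable orthogonal map, $\mathbf T((1-t)f+th)$ is constant on $t\in[0,1]$.*

The next lemma explains why only trees matter. Let $U$ be an independent $d\times m$ standard Gaussian matrix, and put

$$\theta_i=\epsilon_i/\|\epsilon_i\|,\qquad z_i=U^\top\theta_i,\qquad g_{ij}=\langle\theta_i,\theta_j\rangle.$$

Given the noise vectors, the $z_i$ are jointly Gaussian with standard marginals and $\mathrm{Cov}(z_i,z_j)=g_{ij}I_m$.

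Our graphs may have parallel edges but no loops. Write $g^G=\prod_{ij\in G}g_{ij}$, and write $G+K$ for the union of two graphs with multiplicities. For functions $\psi_1,\dots,\psi_v$ and a graph $K$ on $[v]$, let $K(\psi)$ be the contraction along $K$ of the tensors $A_{\deg_Ku}(\psi_u)$.

**Lemma 4.** *Let $G$ be a graph on $[v]$ with $e$ edges and $\kappa$ components. Let $\psi_u:\mathbb R^m\to[-1,1]$ be measurable, and put $\mu=\mathbb E[g^G\prod_u\psi_u(z_u)]$. With constants depending only on $G$ and $m$:*

*(i) $|\mu|=O(\min\{d^{-e/2},d^{-(v-\kappa)}\})$.*

*(ii) If $G$ is connected, then $\mu=\sum_K\mathbb E[g^{G+K}]\,K(\psi)+O(d^{-v})$, where $K$ ranges over the forests on $[v]$.*

*Proof of Proposition 2.* We may assume $n^{k+2}\le d^{k+1}$, and hence $n/d\le d^{-1/(k+2)}$. All constants below depend only on $f,h,k$.

*Step 1: replace $O$ by $U$.* Take $O=U(U^\top U)^{-1/2}$. Since $\theta_i$ is uniform and independent of $(U,\|\epsilon_i\|)$,

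$$\mathbb E\|z_i-O^\top\epsilon_i\|^2=\frac1d\,\mathbb E\big\|(U^\top U)^{1/2}-\|\epsilon_i\|I_m\big\|^2=O(1/d).$$

The last bound applies $|x-\sqrt d|\le|x^2-d|/\sqrt d$ to $\|\epsilon_i\|$ and to the singular values of $U$. By regularity, replacing $f(O^\top\epsilon_i)$ with $f(z_i)$ for all $i$ costs $O(n/d)$ in KL divergence, and likewise for $h$. By Pinsker's inequality, it suffices to treat the model that uses $z_i$.

*Step 2: Fisher information.* An orthogonal map applied to $h$ does not change the law of the data. By Lemma 3, we may therefore assume that $f^{(t)}=(1-t)f+th$ has constant tree values.

Fix $t$, and put $\ell_1=f^{(t)}$ and $\ell_0=1-f^{(t)}$. Write $\mathbb E_U$ for integration over $U$ alone. The likelihood of the data $\mathcal D=(\epsilon_i,B_i)_{i\le n}$ is $L_t=\mathbb E_U\prod_i\ell_{B_i}(z_i)$, and

$$\Psi:=\partial_t\log L_t=\mathbb E\Big[\sum_i\frac{(2B_i-1)(h-f)(z_i)}{\ell_{B_i}(z_i)}\,\Big|\,\mathcal D\Big].\tag{3}$$

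With $I(t)=\mathbb E\Psi^2$, the total variation between the endpoints is at most $\frac12\int_0^1\sqrt{I(t)}\,dt$. We bound $I(t)$ uniformly in $t$.

*Step 3: expand $\Psi$.* A *diagram* is a connected graph $G$ on $[v]$ together with smooth functions $a_u(b,\cdot)$, for $u\in[v]$ and $b\in\{0,1\}$. These functions and each of their derivatives must be bounded. The *sum* of the diagram is

$$\sum_{\iota:[v]\to[n]\text{ injective}}g^{\iota(G)}\prod_{u}\frac{a_u(B_{\iota u},z_{\iota u})}{\ell_{B_{\iota u}}(z_{\iota u})}.$$

Call a vertex $u$ *visible* if $a_u(b,\cdot)=\beta_u(b)\ell_b$ for constants $\beta_u(b)$. If all vertices are visible, the sum is a function of $\mathcal D$. The sum inside (3) comes from a diagram with one vertex.

Given $\mathcal D$, the conditional expectation of the term indexed by $\iota$ is

$$g^{\iota(G)}L_t^{-1}\,\mathbb E_U\prod_{j=1}^nF_j(z_j),$$

where $F_{\iota u}=a_u(B_{\iota u},\cdot)$, and $F_j=\ell_{B_j}$ for all other indices.

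Choose a vertex $u$. For each $b$, write $a_u(b,\cdot)=\beta_u(b)\ell_b+\tilde a$, with $\beta_u(b)$ chosen so that $\tilde a$ has standard Gaussian mean zero. The Stein equation $\tilde a(z)=\langle z,w(z)\rangle-\operatorname{div}w(z)$ has the usual Ornstein–Uhlenbeck solution

$$w(z)=\int_0^1\mathbb E\,(\nabla\tilde a)\big(xz+\sqrt{1-x^2}\,\xi\big)\,dx,\qquad\xi\sim\mathcal N(0,I_m).$$

This solution and each of its derivatives are bounded. For $i=\iota u$, Gaussian integration by parts gives

$$\mathbb E_U\Big[\tilde a(z_i)\prod_{j\ne i}F_j(z_j)\Big]=\sum_{j\ne i}g_{ij}\sum_{l=1}^m\mathbb E_U\Big[w_l(z_i)\,\partial_lF_j(z_j)\prod_{j'\ne i,j}F_{j'}(z_{j'})\Big].$$

Terms with $j$ in the image of $\iota$ add an edge between two existing vertices. The other terms attach a new leaf to $u$, carrying the functions $\partial_l\ell_b$. So, under conditional expectation, we can make $u$ visible at the cost of $vm$ diagrams with one more edge.

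Doing this for each vertex in turn replaces any diagram by a fully visible one, plus at most $v^2m$ diagrams with one more edge. We start from (3) and repeat for $J=6k+13$ rounds. This gives

$$\Psi=\Pi+\mathbb E[\mathrm{Rem}\mid\mathcal D].$$

Here $\Pi$ adds up $O(1)$ fully visible diagram sums with fewer than $J$ edges, and $\mathrm{Rem}$ adds up $O(1)$ diagram sums with exactly $J$ edges. Each operation loses at most one derivative, and the $\ell_b$ are regular uniformly in $t$. Hence all ratios $a_u/\ell_b$ are bounded uniformly in $t,n,d$.

*Step 4: bound the remainder.* Consider a diagram with $v$ vertices and $J$ edges. Square its sum and integrate out the $B_i$. Each pair of injections gives an expectation of the form in Lemma 4. Its graph has $2J$ edges, $v'\le2v$ vertices and $\kappa\le2$ components, with $v'-\kappa\ge v-1$. There are $O(n^{v'})$ pairs for each $v'$. By Lemma 4(i), the second moment is

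$$O\big(\min\{n^2(n/d)^{v-1},\ n^{2v}d^{-J}\}\big).$$

The first expression is at most $1/d$ if $v>3(k+2)$, and the second is at most $1/d$ otherwise. Thus $\mathbb E\,\mathrm{Rem}^2=O(1/d)$. Since $I(t)=\mathbb E[\Psi\Pi]+\mathbb E[\Psi\,\mathrm{Rem}]$ and $2\Psi\,\mathrm{Rem}\le\Psi^2+\mathrm{Rem}^2$, we obtain

$$I(t)\le2\,\mathbb E[\Psi\Pi]+O(1/d).\tag{4}$$

*Step 5: bound the visible part.* Keep the statistic $\Pi$ fixed, and let $\mathbb E_{t'}$ denote expectation under the profile $f^{(t')}$. Then $\mathbb E[\Psi\Pi]$ is the derivative of $\mathbb E_{t'}\Pi$ at $t'=t$. A visible diagram with $v$ vertices contributes to $\mathbb E_{t'}\Pi$ the quantity

$$n(n-1)\cdots(n-v+1)\ \mathbb E\Big[g^G\prod_u\psi_u(z_u)\Big],\qquad\psi_u=\beta_u(0)+(\beta_u(1)-\beta_u(0))f^{(t')}.$$

This is a polynomial in $t'$ of degree at most $v$. There are two cases.

- If $v\ge k+2$, Lemma 4(i) bounds it on $[0,1]$ by $O(n^v/d^{v-1})=O(n^{k+2}/d^{k+1})$.
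- If $v\le k+1$, every component $T$ of a forest $K$ on $[v]$ belongs to $\mathcal T_k$. The value $K(\psi)$ is a product over components, and each factor is a fixed affine function of $T(f^{(t')})$. So $K(\psi)$ does not depend on $t'$. By Lemma 4(ii), the polynomial is within $O((n/d)^v)$ of a constant on $[0,1]$.

For polynomials of bounded degree, the derivative on $[0,1]$ is bounded by a constant times the supremum there. Substituting into (4) gives $I(t)=O(n^{k+2}/d^{k+1}+n/d)$. ∎

*Proof of Proposition 1(b).* We first regularize the profiles and then realize them by classifiers.

By Lemma 1, some scenario has risk $\mathrm c_k[f]$ and a profile $h$ with $\mathbf T(h)=\mathbf T(f)$. Add unused coordinates so that both profiles live on the same $\mathbb R^m$. For $0<\lambda<1/2$, define

$$(\mathsf R_\lambda f)(z)=\lambda+(1-2\lambda)\,\mathbb Ef\big(\sqrt{1-\lambda}\,z+\sqrt\lambda\,\xi\big).$$

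This profile is regular and tends to $f$ in $L^2$ as $\lambda\to0$. The operator acts affinely on $A_0$ and multiplies every other $A_j$ by $(1-2\lambda)(1-\lambda)^{j/2}$. Hence $\mathbf T(\mathsf R_\lambda f)=\mathbf T(\mathsf R_\lambda h)$.

Applying $\mathsf R_\lambda$ to each function $z\mapsto\Pr[B=1\mid\Delta=\delta,\epsilon=z]$ gives a scenario with profile $\mathsf R_\lambda h$. Its risk $\gamma_\lambda$ tends to $\mathrm c_k[f]$, by Cauchy–Schwarz and dominated convergence. For $\mathsf R_\lambda f$ we use the scenario with $\Delta=0$.

Now take either scenario, and write $\pi(\delta,z)=\Pr[B=1\mid\Delta=\delta,\epsilon=z]$. Fix points $a_1,\dots,a_M\in\mathbb R^d$ at mutual distance at least $M$, each with a true label and a wrong label. The data distribution is uniform on the correctly labeled points.

Draw $O$ as above. Independently for each $l$, draw a copy $\Delta_l$ of $\Delta$ and an independent uniform $\omega_l\in[0,1]$. On the Voronoi cell of $a_l$, the classifier gives $a_l+\sigma z$ the wrong label if $\omega_l\le\pi(\Delta_l,O^\top z)$, and the true label otherwise.

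Let $M\to\infty$ with $n,d$ fixed. With probability tending to one, the calibration inputs are distinct and each noisy or attacked input stays in its cell. This has three consequences.

1. Up to vanishing total variation, the rule's input is obtained from a draw of $\mathsf Q_{\mathsf R_\lambda f}$ or $\mathsf Q_{\mathsf R_\lambda h}$ by attaching independent uniform data points. This operation is the same for both scenarios.
2. For the first scenario, the law of large numbers shows that the profile at $q=1$ tends to $(\mathsf R_\lambda f)(O^\top\cdot)$ in $L^2$, in probability.
3. For the second, attacking $a_l$ by $O\Delta_l$ gives $\mathrm{Err}(q)\ge\gamma_\lambda-o_P(1)$ for all $q>0$. This attack is universal when $\Delta$ is constant.

By the third point, validity forces $\Pr[\hat q>0]\le\alpha/\gamma_\lambda+o(1)$ on the second random instance. By the first two points, for large $M$ some realization of the first instance has a profile within $1/d$ of $(\mathsf R_\lambda f)(O^\top\cdot)$ and satisfies

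$$\Pr[\hat q>0]\le\alpha/\gamma_\lambda+\mathrm{TV}(\mathsf Q_{\mathsf R_\lambda f},\mathsf Q_{\mathsf R_\lambda h})+1/d.$$

For each fixed $\lambda$, the middle term tends to zero by Proposition 2. Letting $\lambda\to0$ slowly enough with $d$ completes the proof. ∎

## 4 Examples

Proposition 1 locates the possible steps. We now determine which of them occur.

**Where RCP1 stops being optimal.**

**Proposition 3.** *Let $p=A_0(f)\in(0,1)$ and $\tau=\Phi^{-1}(1-p)$. Then $\mathrm c_0[f]=\Phi(\rho-\tau)$, which is the certificate of RCP1.*

*(i) In the input-dependent model, $\mathrm c_1[f]=\mathrm c_0[f]$. If $p<1/2$, then $\mathrm c_2[f]=\mathrm c_0[f]$ if and only if*

$$\frac{\tau}{\varphi(\tau)}\|A_1\|^4\le A_1^\top A_2A_1\le\tau\varphi(\tau)\|A_1\|^2.\tag{5}$$

*(ii) In the universal model, $\mathrm c_1[f]<\mathrm c_0[f]$ unless $f$ is almost everywhere the indicator of a half-space.*

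*Proof.* Put $p_\Delta=\Pr[B=1\mid\Delta]$. As in [1], the Neyman–Pearson lemma and Jensen's inequality give

$$\mathrm{risk}\le\mathbb E\,\Phi(\Phi^{-1}(p_\Delta)+\rho)\le\Phi(\rho-\tau).$$

By strict concavity and uniqueness in the Neyman–Pearson lemma, equality holds exactly when $\Delta=\rho u$ and $B=\mathbb I[\langle u,\epsilon\rangle>\tau]$ for a random unit vector $u$. Such a scenario has

$$A_1=\varphi(\tau)\,\mathbb Eu,\qquad A_2=\tau\varphi(\tau)\,\mathbb E[uu^\top].$$

By Lemma 1, $\mathrm c_k[f]=\mathrm c_0[f]$ exactly when one of these scenarios matches the tree values of $f$.

For every unit vector $e$, we have $\langle A_1(f),e\rangle\le\mathbb E(\langle e,\epsilon\rangle-\tau)_++\tau p=\varphi(\tau)$, with equality only for a half-space. A constant $u$ forces $\|A_1\|=\varphi(\tau)$, which proves (ii).

For (i), take $u=(Z,\pm\sqrt{1-Z^2})$ with $Z\in[-1,1]$ and an independent fair sign. The choice $Z=\|A_1(f)\|/\varphi(\tau)$ matches the one-edge tree. If $A_1(f)=0$, it matches the two-edge tree too. Otherwise, matching both trees means

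$$\mathbb EZ=\frac{\|A_1\|}{\varphi(\tau)},\qquad \mathbb EZ^2=\frac{A_1^\top A_2A_1}{\tau\varphi(\tau)\|A_1\|^2}.$$

For a general $u$, the same equations are necessary, with $Z$ the component of $u$ along $\mathbb Eu$. A variable in $[-1,1]$ with prescribed moments $m_1,m_2$ exists exactly when $m_1^2\le m_2\le1$. This is (5). ∎

So in the threat model of [1], the certificate of RCP1 is optimal at every profile while $n\ll d^{2/3}$. Against universal perturbations, the corresponding range is $n\ll d^{1/2}$.

**Every later step occurs.**

**Proposition 4.** *The following hold in both threat models.*

*(i) For every $k\ge2$, $\alpha$ and $\rho$, some profile satisfies $\mathrm c_k[f]<\alpha<\mathrm c_{k-1}[f]$.*

*(ii) For every even $k\ge2$ and every $\alpha$, some profile satisfies $\mathrm c_k[f]<\alpha$ at every radius, while $\mathrm c_{k-1}[f]\to1$ as $\rho\to\infty$.*

*(iii) For some single profile, the sequence $\mathrm c_k[f]$ strictly decreases infinitely often.*

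*Proof.* We use profiles $f:\mathbb R\to\{0,1\}$ with $A_1(f)>0$. Put $\bar c(f)=\max_{|\delta|\le\rho}\mathbb Ef(\epsilon+\delta)$, so that $\mathrm c_k[f]\ge\bar c(f)$. We need two observations.

*Matching trees fixes moments.* Take a scenario that matches $f$ on $\mathcal T_k$, and rotate it so that its $A_1$ points along the first axis. Let $\zeta$ be the first coordinate of its noise. The stars with at most $k$ edges give

$$\mathbb E[(f(\zeta)-B)P(\zeta)]=0\quad\text{for every polynomial $P$ of degree at most $k$.}\tag{6}$$

If $f$ has exactly $k$ jumps, choose $P$ with the sign of $2f-1$. The integrand in (6) is then nonnegative, so $B=f(\zeta)$ almost surely. Hence $\mathrm c_k[f]=\bar c(f)$.

*Fewer trees leave room.* Suppose $f$ is locally constant at points $t_0<\dots<t_k$, with alternating values and $f(t_k)=0$. Put $w_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ and

$$\chi(z)=\frac{\gamma}{\varphi(z)}\sum_iw_i\,\mathbb I[|z-t_i|\le\gamma].$$

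The $w_i$ alternate in sign and $w_k>0$. So for small $\gamma>0$, we have $|\chi|\le1/2$ and $f+\chi$ is a profile. Gaussian integration against $\chi$ is a positive multiple of an average of $k$-th divided differences. It therefore vanishes on polynomials of degree below $k$, and it is positive on $e^{\delta z}$ for $\delta>0$. Consequently,

$$\mathrm c_{k-1}[f]\ge\mathbb E(f+\chi)(\epsilon+\delta)>\mathbb Ef(\epsilon+\delta)\qquad\text{for }0<\delta\le\rho.\tag{7}$$

(i) Let $f_a$ be the indicator of $[\rho-a,\rho+a]\cup F$, where $F\subset(-\infty,-L]$ is a union of intervals with $k-2$ endpoints in total. Fix $0<a_-<a_+$ with $2\Phi(a_-)-1<\alpha<2\Phi(a_+)-1$.

Without $F$, we have $A_1>0$, and the unique worst shift is $\rho$. By compactness, for large $L$ and all $a\in[a_-,a_+]$, the function $f_a$ has $k$ jumps, $A_1(f_a)>0$, and only positive worst shifts. Moreover, $\bar c(f_a)$ is continuous and strictly increasing in $a$, and it equals $\alpha$ at some $a^*\in(a_-,a_+)$.

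Fix $\chi$ and a worst shift for $f_{a^*}$. The same $\chi$ works for nearby $a$. For $a$ slightly below $a^*$, (7) gives $\mathrm c_{k-1}[f_a]>\alpha$, while $\mathrm c_k[f_a]=\bar c(f_a)<\alpha$.

(ii) Let $f$ indicate $k/2$ separated intervals in $(0,\infty)$ of total length less than $\alpha$. Then $\mathrm c_k[f]=\bar c(f)<\alpha$ at every radius.

Add the indicator of $[L,\infty)$ to $f+\chi$. This changes the moments of degree below $k$ by $o(1)$ as $L\to\infty$. The linear map from the weights $w_i$ to these moments is onto, because a polynomial of degree below $k$ with zero integral on $k+1$ disjoint intervals is zero. So for large $L$, a small change of the weights restores the moments and keeps all values in $[0,1]$. It follows that $\mathrm c_{k-1}[f]\ge\Phi(\rho-L)$.

(iii) Let $f$ indicate infinitely many separated intervals in $[1,2]$. Its worst shifts are positive, so (7) gives $\mathrm c_k[f]>\bar c(f)$ for every $k$. By (6), every matching scenario satisfies

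$$\Pr[B\ne f(\zeta)]=\mathbb E[(f(\zeta)-B)(2f(\zeta)-1)]\le\min_{\deg P\le k}\|2f-1-P\|_2.$$

The right side tends to zero with $k$. By Cauchy–Schwarz, the risk is at most $\bar c(f)+e^{\rho^2/2}\Pr[B\ne f(\zeta)]^{1/2}$. Thus $\mathrm c_k[f]\to\bar c(f)$, and the sequence must drop infinitely often. ∎

**Smaller set sizes.** Take input-dependent attacks, $\alpha=0.1$, $r=\sigma$, and hard classifiers with limit profile $\mathbb I_{[0,1/4]}$. Then

$$\mathrm c_0=\mathrm c_1\approx0.386,\qquad\mathrm c_2=2\Phi(1/8)-1<0.1.$$

RCP1 returns all labels with probability tending to one, however fast $n$ grows. For $n\ll d^{2/3}$, every valid rule does so with limiting probability at least $0.74$ on some such instances. For $n\gg d^{2/3}$, TreeCP of order $2$ returns singletons with probability tending to one on all of them.

**Limitations.** The lower bound concerns threshold rules applied to the data that RCP1 collects. It does not cover repeated passes, or noise that is correlated across calibration points. Optimality is over the instances with a given error profile, and on a particular instance real-valued scores may reveal more. Algorithm 1 needs i.i.d. data, whereas RCP1 needs only exchangeability. Its efficiency guarantee is asymptotic, and we have not optimized or tested its constants. We leave open the critical windows $n\asymp d^{k/(k+1)}$ and the range $n\ge d^{1-o(1)}$.

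## 5 Conclusion

We determined the best binary certificate obtainable from one independently perturbed forward pass per calibration point, for $n=d^\gamma$ and every noncritical $\gamma\in(0,1)$. In its own threat model, the certificate of RCP1 cannot be improved for $\gamma<2/3$. Above that exponent, the noise vectors it discards give strictly better certificates on some models. A further improvement appears at each exponent $k/(k+1)$, when trees with $k$ edges become estimable.

## A Related Work

Gendler et al. [2] brought randomized smoothing to CP, and BinCP [3] reduced its sampling cost. The idea of certifying the marginal error of a single noisy pass comes from RCP1 [1]. Front-loaded calibration [5] and the calibration-heavy rule of [6] improve it through additional passes. TreeCP uses none. Its selection of a threshold by simultaneous tests follows [15].

Mohapatra et al. [7] and Levine et al. [8] strengthen pointwise smoothing certificates with derivative information, and Zhang and Frank [9] do so for regression. In the universal model, $\mathrm c_1$ uses the same information as the gradient-norm certificates of [7, 8], and we do not claim it as new. Ettedgui et al. [14] obtain more information by querying several noise distributions. To our knowledge, these works do not identify the optimal certificate for a given number of samples.

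Kong and Valiant [11] estimate the variance explained by a linear model from fewer samples than dimensions. Their estimators are sums over paths, with sample sizes of the form $d^{1-1/j}$. Lemma 2 extends that idea to trees of Hermite tensors. Graph contractions as invariant statistics appear in [12], and the leading role of trees among low-degree estimators appears in [13]. Proposition 2 bounds all tests, with no restriction on degree or computation. The Stein equation and Price's covariance differentiation identity, both used in its proof, are classical.

## B Supplementary to Theory

### B.1 Rooted Trees

Let $R$ be a rooted tree whose root has subtrees $R_1,\dots,R_j$. Define the vector

$$V_R(f)=A_{j+1}(f)[V_{R_1}(f),\dots,V_{R_j}(f),\,\cdot\,].\tag{8}$$

A single vertex gives $A_1(f)$. The inner product $\langle V_R,V_{R'}\rangle$ is the value of the tree obtained by joining the two roots. If deleting a vertex of $T$ leaves the rooted trees $R_1,\dots,R_j$, then

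$$T(f)=A_j(f)[V_{R_1}(f),\dots,V_{R_j}(f)].\tag{9}$$

### B.2 Proofs

*Proof of Lemma 1.* Take a scenario with profile $h$. Let $W$ be the span of the $V_R(h)$ over rooted trees with at most $k$ vertices. Its dimension is bounded in terms of $k$.

After adding an unused coordinate if necessary, write $\Delta=\Delta_W+au$, where $a\ge0$ and $u=u(\Delta)$ is a unit vector orthogonal to $W$. Let $\varsigma$ be an independent fair sign in the input-dependent model, and let $\varsigma=1$ in the universal model. Put

$$\Delta'=(\Delta_W,\varsigma a),\qquad\epsilon'=(\epsilon_W,\varsigma\langle u,\epsilon\rangle).$$

Given $(\Delta,\varsigma)$, the vector $\epsilon'$ is standard Gaussian. So $(\Delta',\epsilon',B)$ is a scenario on $W\times\mathbb R$, and it has the same risk. Call its profile $h'$.

The tensors $A_j(h')$ and $A_j(h)$ agree on arguments from $W$, since the corresponding Hermite polynomials depend only on $\epsilon_W$. We show by induction that $V_R(h')=(V_R(h),0)$ whenever $R$ has at most $k$ vertices. The components in $W$ agree by (8). The last component is

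$$\mathbb E\big[B\,\varsigma\langle u,\epsilon\rangle\,H_j(\epsilon)[V_{R_1}(h),\dots,V_{R_j}(h)]\big].$$

In the input-dependent model, this vanishes because of the fair sign. In the universal model, $u$ is constant and the expression equals $\langle V_R(h),u\rangle=0$. Now (9) gives $\mathbf T(h')=\mathbf T(h)$.

In a fixed dimension, the laws of scenarios form a tight and weakly closed set, which is therefore compact. The risk and the tensors $A_j=\mathbb E[BH_j(\epsilon)]$ are expectations of continuous functions with uniformly bounded second moments. So they are weakly continuous, and the supremum is attained.

Finally, take maximizers for a sequence $\eta\downarrow0$. A subsequence converges to a scenario that is feasible at $\eta=0$. This proves the last claim. ∎

*Proof of Lemma 2.* Fix a tree with $v\le k+1$ vertices. Write the estimate at vertex $u$ as $A_{\deg u}+Z_u$. The $Z_u$ are independent and centered. By (1), the covariance operator of $Z_u$ has norm at most $(\deg u)!/N$.

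Expanding the contraction writes the estimation error as

$$\sum_{\emptyset\ne W\subseteq[v]}\Big\langle\bigotimes_{u\in W}Z_u,\ M_W\Big\rangle.$$

The deterministic tensor $M_W$ is a tensor product of one identity matrix for each edge inside $W$ and the contraction of the $A_{\deg u}$ with $u\notin W$. A tree has at most $|W|-1$ edges inside $W$, so

$$\|M_W\|^2\le d^{|W|-1}\prod_{u\notin W}(\deg u)!.$$

The terms for different $W$ are orthogonal. The covariance of $\bigotimes_{u\in W}Z_u$ is the tensor product of the individual covariances. The mean squared error is therefore at most

$$\prod_u(\deg u)!\ \sum_{w=1}^v\binom vw\frac{d^{w-1}}{N^w}\le(2k)!\,\frac{(1+d/N)^{k+1}-1}{d}.$$

Summing over $\mathcal T_k$ proves the lemma. ∎

*Proof of Lemma 3.* Call a rooted tree *small* if it has at most $(k+1)/2$ vertices. Joining two small trees gives a member of $\mathcal T_k$. So the families $(V_R(f))$ and $(V_R(h))$, indexed by small trees, have the same Gram matrix. After an orthogonal map we may assume that they are equal.

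Put $f^{(t)}=(1-t)f+th$. Once the vectors of the subtrees are fixed, (8) is linear in the profile. By induction, $V_R(f^{(t)})=V_R(f)$ for every small $R$.

Every $T\in\mathcal T_k$ has a centroid, a vertex whose deletion leaves only small trees. Applying (9) at this vertex shows that $T(f^{(t)})$ is affine in $t$. It has the same value at both endpoints, so it is constant. ∎

*Proof of Lemma 4.* For $i\ne j$ and fixed $a$, we have $\mathbb E|g_{ij}|^a=O(d^{-a/2})$. Hölder's inequality gives $|\mu|=O(d^{-e/2})$.

Let $\Gamma(g)=\mathbb E_U\prod_u\psi_u(z_u)$, viewed as a function of $(g_{ij})_{i<j}$. Near $g=0$, the $z_u$ have a joint density $p_g$ that satisfies Price's identity

$$\partial p_g/\partial g_{ij}=\langle\nabla_{z_i},\nabla_{z_j}\rangle p_g.$$

Thus $\Gamma$ is smooth near zero, with derivative bounds that are uniform in $\psi$. Its derivative at zero along the edges of a graph $K$ is $K(\psi)$. Since $|\Gamma|\le1$ everywhere, Taylor's theorem gives, for all Gram matrices $g$ with unit diagonal,

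$$\Gamma(g)=\sum_{K:\,|K|<2v}\frac{g^K}{K!}K(\psi)+O\big(\max_{i<j}|g_{ij}|^{2v}\big).$$

Here $|K|$ counts edges and $K!$ is the product of the factorials of the edge multiplicities. Therefore

$$\mu=\sum_{K:\,|K|<2v}\frac{K(\psi)}{K!}\,\mathbb E[g^{G+K}]+O(d^{-v}).\tag{10}$$

Let $G+K$ have $e'$ edges. Odd moments of $\theta_u$ vanish. The moment $\mathbb E\,\theta_u^{\otimes2a}$ is the sum of all pairing tensors, divided by $d(d+2)\cdots(d+2a-2)$. A choice of pairings at all vertices splits the edges into some number $\ell$ of closed trails, and it contributes $O(d^{\ell-e'})$ to $\mathbb E[g^{G+K}]$.

The trails have disjoint, nonempty edge sets. So they are linearly independent in the binary cycle space of $G+K$, whose dimension is at most $e'-v+\kappa$. Hence $\ell-e'\le-(v-\kappa)$, and (10) proves (i).

For (ii), let $G$ be connected, and suppose that $K$ contains a cycle $C$, possibly a pair of parallel edges. We claim that $\ell\le e'-v$. Otherwise $\ell=e'-v+1$, and the trails form a basis of the cycle space. Then $C$ is a disjoint union of trails, and being a cycle, it is a single trail.

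Deleting $C$ removes at least two edges and leaves a connected graph, because all of $G$ remains. The cycle space of that graph has dimension at most $e'-v-1$. Yet it contains the other $e'-v$ independent trails, which is a contradiction.

So every $K$ that is not a forest contributes $O(d^{-v})$ to (10). Every forest on $[v]$ has $|K|<2v$ and $K!=1$, which proves (ii). ∎
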